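\documentclass[letterpaper]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\Bk}{\BB_{know}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}

\title{Guaranteed Reachability Beyond Guaranteed Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a control-affine system with inputs in a ball is fully actuated at its initial state, and that only its dynamics at that state and two Lipschitz bounds are known. Its guaranteed reachability set (GRS) consists of the states that every system consistent with these data can reach. Earlier work underapproximates the GRS using subsets of the velocities common to all consistent systems, and asks when those velocities generate the whole GRS. We determine the common velocities exactly and answer this question. They generate the GRS at every time if and only if the initial input matrix is a multiple of an orthogonal matrix and the drift either vanishes initially or is known to be constant. The proof uses a convex underapproximation that certifies states at which no velocity is guaranteed. For zero initial drift and an input matrix with condition number $K$, it extends the certified range by a factor $\sqrt{2K}+O(1)$, which is optimal up to the bounded term. Finally, in dimension at least two, and provided that zero is not on the boundary of the initial velocity set, we determine the GRS at small times $T$ up to an error $O(T^5)$. It exceeds the set generated by the common velocities by a layer whose thickness is an explicit multiple of $T^4$.
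\end{abstract}

\section{Introduction}

A damaged vehicle may have to choose a destination before a new model of its dynamics is available. Ornik \cite{Orn} formalized this situation by assuming that the dynamics $\dot x=f(x)+G(x)u$ are known only at the initial state $0$, together with Lipschitz bounds $L_f$ and $L_G$. The destinations that all consistent systems can reach at time $T$ form the \emph{guaranteed reachability set} (GRS) $R^\cG(T)$.

The main theorem of \cite{Orn} inscribes a ball in the \emph{guaranteed velocity set} $\cV^\cG_x$, the set of velocities that all consistent systems can produce at $x$. Shafa and Ornik \cite{SO} later inscribed a larger set. Every method of this kind is limited by the reachable set $R^\cV(T)$ of the inclusion $\dot x\in\cV^\cG_x$. It was suggested in \cite{Orn} that $R^\cV(T)$ may equal $R^\cG(T)$, perhaps under additional conditions, and finding such conditions is stated as an open problem in \cite[Section III-A]{SO}.

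This paper first attains the limit $R^\cV(T)$ and then goes past it. We keep the assumptions of \cite{Orn}: $G(0)$ is invertible, inputs lie in the unit ball, and $L_f+L_G>0$. Our results are as follows.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:gvs} replaces the inscribed sets by an exact formula for $\cV^\cG_x$.
\item Theorem~\ref{thm:tube} gives a convex underapproximation of the GRS that does not require guaranteed velocities. If $f(0)=0$ and $G(0)$ has condition number $K$, it eventually extends to $\sqrt{2K}+O(1)$ times the radius of the ball that confines $R^\cV(T)$. The GRS itself obeys the same estimate.
\item Theorem~\ref{thm:eq} shows that $R^\cV(T)=R^\cG(T)$ for all $T$ exactly when $K=1$ and $L_ff(0)=0$.
\item Theorem~\ref{thm:four} locates the boundary of the GRS for small $T$ up to $O(T^5)$, in dimension at least two. The estimate is uniform in the normal direction unless $\|G(0)^{-1}f(0)\|=1$, in which case a neighborhood of one direction is excluded.
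\end{enumerate}

Section~\ref{sec:motiv} discusses earlier work and our approach, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:vel} proves (i), and Section~\ref{sec:reach} proves (ii)--(iv). Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} lists remaining questions.

\textbf{Notation.} Vectors carry the Euclidean norm and matrices the operator norm. The closed ball with center $x$ and radius $r$ is $\BB(x;r)$, the unit sphere of $\RR^n$ is $\Sp$, and $e_i$ is the $i$-th coordinate vector. We write $s_+=\max\{s,0\}$ and $\Pi_p=I-pp^\top$ for $p\in\Sp$. Inputs are measurable, trajectories are absolutely continuous, and differential relations hold almost everywhere.

\section{Motivation and Overview}\label{sec:motiv}

Work following \cite{Orn} has mostly refined or applied sets of guaranteed velocities. The paper \cite{SO} gives a direction-dependent bound and admits some rank-deficient systems. Ellipsoids are used in \cite{SOell}, and manifolds are treated in \cite{SOman}. The controllers of \cite{MSWO,SMO} follow trajectories generated by the inscribed ball. Two related lines of work address different problems: \cite{EPO} shrinks or inflates the reachable set of a known nominal model, and \cite{DVGPT} overapproximates reachable sets from data.

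A trajectory of $\dot x\in\cV^\cG_x$ is one path that all consistent systems can follow. The GRS only requires a common endpoint, and this leaves two sources of slack.

First, a system can compensate in advance for a drift that it will later be unable to resist. We capture this by propagating a ball of reachable states in place of a point. Its radius is a reserve that grows near the origin and is spent farther away. The proof that the ball is reachable is a time-reversed use of the extremal aiming of Krasovskii and Subbotin \cite{KS}.

Second, the inclusion uses the worst dynamics separately at each state. Along a curved optimal path, these choices may turn too quickly to belong to one function with the given Lipschitz bound. We bound the resulting gain from below by a duality argument. We then construct a consistent system that concedes no more, to leading order.

\section{Problem Statement}\label{sec:prob}

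We consider the system
\begin{equation}\label{sys}
\dot x=f(x)+G(x)u,\qquad x(0)=0,\qquad u(t)\in\cU,
\end{equation}
with $f:\RR^n\to\RR^n$ and $G:\RR^n\to\RR^{n\times n}$. The known data are $a=f(0)$, $B=G(0)$, and global Lipschitz bounds $L_f,L_G\ge0$.

\begin{assumption}\label{ass}
The matrix $B$ is invertible, $\cU=\BB(0;1)$, and $L=L_f+L_G>0$.
\end{assumption}

This assumption holds throughout. Let $\sigma_1\ge\dots\ge\sigma_n=\sigma$ be the singular values of $B$, and put
\[
K=\frac{\sigma_1}{\sigma},\quad r_*=\frac{\sigma}{L},\quad \Bk=\BB(0;r_*),\quad
h(p)=\|B^\top p\|,\quad U(p)=\frac{B^\top p}{h(p)}.
\]
Orthogonal changes of state and input preserve the problem, so we may take $B=\mathrm{diag}(\sigma_1,\dots,\sigma_n)$ when convenient.

A pair $(\hat f,\hat G)$ is \emph{consistent} if it has the values $(a,B)$ at $0$ and the Lipschitz bounds $(L_f,L_G)$. Let $\cD_{con}$ be the set of such pairs, and let $R^{\hat f,\hat G}(T)$ be the reachable set at time $T$ of the corresponding system \eqref{sys}. Define
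\[
R^\cG(T)=\bigcap_{\cD_{con}}R^{\hat f,\hat G}(T),\qquad
\cV^\cG_x=\bigcap_{\cD_{con}}\big(\hat f(x)+\hat G(x)\cU\big),
\]
and let $R^\cV(T)$ be the reachable set at time $T$ of
\begin{equation}\label{inc}
\dot x\in\cV^\cG_x,\qquad x(0)=0.
\end{equation}
Then $R^\cV(T)\subseteq R^\cG(T)$ \cite[Proposition 1]{Orn}. All the velocity maps above have closed graphs, convex values and at most linear growth. Their reachable sets are therefore compact \cite{AC}.

\begin{problem}
Determine $\cV^\cG_x$, decide when $R^\cV(T)=R^\cG(T)$ for all $T$, and describe the states of the GRS that \eqref{inc} misses.
\end{problem}

\begin{remark}
In \cite{SO}, $B\neq0$ may be rectangular or singular, but $f(x)$ and the columns of $G(x)$ lie in $Y=\mathrm{Im}\,B$. This setting reduces to ours on $Y$. Restricting states to $Y$ and inputs to $\mathrm{Im}\,B^\top$ turns a consistent system into a consistent square system with no additional velocities. Conversely, composing a square system with the orthogonal projections onto these subspaces extends it without changing its velocities on $Y$. The two settings thus have the same GRS and the same guaranteed velocities on $Y$.
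\end{remark}

\section{Guaranteed Velocities}\label{sec:vel}

For a consistent pair, define the \emph{depth} of a velocity $v$ at $x$ by
\[
d(x,v)=\min_{p\in\Sp}\big(\ip{p}{\hat f(x)-v}+\|\hat G(x)^\top p\|\big).
\]
Comparing support functions shows that, for $r\ge0$, we have $d(x,v)\ge r$ exactly when $\BB(v;r)\subseteq\hat f(x)+\hat G(x)\cU$. The depth is $L$-Lipschitz in $x$. At $x=0$ it is the known concave function
\[
\delta(v)=\min_{p\in\Sp}\big(\ip{p}{a-v}+h(p)\big),
\]
which satisfies $\delta(v)\le\delta(a)=\sigma$.

\begin{theorem}\label{thm:gvs}
If $x\in\Bk$, then
\begin{equation}\label{gvs}
\cV^\cG_x=\{v\mid\delta(v)\ge L\|x\|\}=\{v\mid\BB(v;L\|x\|)\subseteq a+B\cU\}.
\end{equation}
If $x\notin\Bk$, then $\cV^\cG_x=\emptyset$ when $L_f>0$, and $\cV^\cG_x=\{a\}$ when $L_f=0$.
\end{theorem}

\begin{proof}
Fix $p\in\Sp$. Every consistent pair satisfies
\[
\ip{p}{\hat f(x)}+\|\hat G(x)^\top p\|\ge\ip pa-L_f\|x\|+(h(p)-L_G\|x\|)_+.
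\]
Equality holds for the consistent pair $\hat f(y)=a-L_f\|y\|p$, $\hat G(y)=B-\min\{h(p),L_G\|y\|\}\,pU(p)^\top$. Hence $v\in\cV^\cG_x$ if and only if
\begin{equation}\label{half}
\ip p{v-a}\le(h(p)-L_G\|x\|)_+-L_f\|x\|\quad\text{for all }p\in\Sp.
\end{equation}
For $x\in\Bk$ the positive part can be dropped, which gives \eqref{gvs}.

Let $x\notin\Bk$, and choose $p\in\Sp$ with $h(p)=\sigma$. If $L_f>0$, the right side of \eqref{half} is negative at both $p$ and $-p$, so there is no solution. If $L_f=0$, it is nonnegative everywhere and vanishes near $\pm p$, so $v=a$ is the only solution.
\end{proof}

The set \eqref{gvs} is the geometric difference of an ellipsoid and a ball, an operation familiar from differential games \cite{Pon}. The standard test for containment of ellipsoids \cite{BEFB} shows that $v$ belongs to it exactly when
\[
\begin{pmatrix}BB^\top&v-a&L\|x\|I\\(v-a)^\top&1-\lambda&0\\L\|x\|I&0&\lambda I\end{pmatrix}\succeq0
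\quad\text{for some }\lambda\in[0,1].
\]

We record two consequences of Theorem~\ref{thm:gvs}. First, a trajectory of \eqref{inc} can leave $\Bk$ only if $L_f=0$ and $a\ne0$. It then moves with velocity $a$ and never returns. Second, the constraint $\delta(v)\ge L\|x\|$ is jointly convex in $(x,v)$. Hence $R^\cV(T)$ is convex whenever the trajectories stay in $\Bk$. In particular, $R^\cV(T)$ is compact, convex and contains $Ta$ if $(\|a\|+\sigma_1)T\le r_*$.

\section{Reachable Set}\label{sec:reach}

\subsection{A Larger Underapproximation}

The depth may be negative in the following lemma, so the center $\gamma$ need not be a trajectory of the system.

\begin{lemma}\label{lem:tube}
Let $(\hat f,\hat G)$ be consistent, with depth $d$. Let $\gamma:[0,T]\to\RR^n$ and $\rho:[0,T]\to[0,\infty)$ be absolutely continuous, vanish at $0$, and satisfy
$\dot\rho\le d(\gamma,\dot\gamma)-L\rho$.
Then $\BB(\gamma(T);\rho(T))\subseteq R^{\hat f,\hat G}(T)$.
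\end{lemma}

\begin{proof}
Fix $y_T$ in this ball and $\varepsilon>0$. Solve $\dot y=\hat f(y)+\hat G(y)u$ backward from $y(T)=y_T$ with the feedback
\[
u=\frac{w}{\max\{\|w\|,\varepsilon^2\}},\qquad w=\hat G(y)^\top(y-\gamma(t)).
\]
The right side is locally Lipschitz in $y$ and has linear growth, so $y$ exists on $[0,T]$. Moreover, $\ip wu\ge\|w\|-\varepsilon^2$.

Let $\Delta=\|y-\gamma\|-\rho$. Where $\Delta>\varepsilon$, we have $\|y-\gamma\|>\varepsilon$, and therefore
\[
\dot\Delta\ge d(y,\dot\gamma)-\varepsilon-\dot\rho
\ge d(\gamma,\dot\gamma)-L\|y-\gamma\|-\varepsilon-\dot\rho\ge-L\Delta-\varepsilon.
\]
Since $\Delta(T)\le0$, Gronwall's inequality gives $\|y(0)\|=\Delta(0)\le(1+T)e^{LT}\varepsilon$. Apply the resulting signal $u(t)$ from the initial state $0$. The endpoint is within $e^{LT}\|y(0)\|$ of $y_T$. Since $\varepsilon$ is arbitrary and the reachable set is closed, it contains $y_T$.
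\end{proof}

Call an absolutely continuous pair $(\gamma,\rho)$ a \emph{tube} if
\begin{equation}\label{tube}
\gamma(0)=0,\qquad\rho(0)=0,\qquad\rho\ge0,\qquad\dot\rho\le\delta(\dot\gamma)-L\|\gamma\|-L\rho.
\end{equation}
These constraints are convex and involve only known data. Let $R^+(T)$ be the union of the balls $\BB(\gamma(T);\rho(T))$ over all tubes on $[0,T]$.

\begin{theorem}\label{thm:tube}
\begin{enumerate}[(i)]
\item For every $T\ge0$, the set $R^+(T)$ is convex and
\[
R^\cV(T)\cap\Bk\subseteq R^+(T)\subseteq R^\cG(T).
\]
\item Suppose $a=0$, so that $R^\cV(T)\subseteq\BB(0;r_*)$ for all $T$. Let $\varrho^+$ and $\varrho^\cG$ be the suprema of $\|y\|$ over $\bigcup_TR^+(T)$ and $\bigcup_TR^\cG(T)$, respectively. Then
\[
\max\{\sqrt K,\sqrt{2K}-1\}\,r_*\le\varrho^+\le\varrho^\cG\le(\sqrt{2K}+2)\,r_*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Convex combinations of tubes are tubes, so $R^+(T)$ is convex. A trajectory $x$ of \eqref{inc} that ends in $\Bk$ stays there, and then $(x,0)$ is a tube by \eqref{gvs}. The last inclusion follows from Lemma~\ref{lem:tube}, because $d(\gamma,\dot\gamma)\ge\delta(\dot\gamma)-L\|\gamma\|$ for every consistent pair.

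(ii) Take $B$ diagonal. For the lower bound, keep $\gamma=0$ and $\dot\rho=\sigma-L\rho$ until $\rho=\theta r_*$, where $0<\theta<1$. Reset the clock, and continue with $\gamma(t)=\sigma_1te_1$ and equality in the last condition of \eqref{tube}. Since $\delta(\sigma_1e_1)=0$, we obtain, with $s=Lt$,
\[
\|\gamma\|=Kr_*s,\qquad e^s\rho=r_*\big(\theta-K\psi(s)\big),\qquad \psi(s)=\int_0^s\tau e^\tau\,d\tau.
\]
Letting $\theta\to1$ gives $\varrho^+\ge Kr_*s_*$, where $\psi(s_*)=1/K$. As $\psi(1)=1$, we have $s_*\le1$. On $[0,1]$,
\[
s^2/2\le\psi(s)\le\min\{s^2,s^2e^s/2\}.
\]
Thus $K^{-1/2}\le s_*\le\sqrt{2/K}$, and also $s_*\ge\sqrt{2/K}\,(1-s_*/2)\ge\sqrt{2/K}-1/K$.

For the upper bound, let $y\in R^\cG(T)$. By reflection we may assume $y_n\ge0$. Write $x'=x-x_ne_n$, and let $w(x)$ be $x'$ minus its nearest point in $\Bk$. The map $w$ is $1$-Lipschitz, vanishes on $\Bk$, and is the gradient of $\|w\|^2/2$. Define
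\[
\hat f(x)=-L_f\|x\|e_n,\qquad
\hat G(x)=B-L_Ge_n\Big(\min\{\|x\|,r_*\}e_n+\frac{Bw(x)}{\sigma_1}\Big)^{\!\top}.
\]
Only the first term in parentheses varies inside $\Bk$, and only the second varies outside. Each is $1$-Lipschitz, so the pair is consistent.

Let $W(x)=x_n+L\|w(x)\|^2/(2\sigma_1)$. On $\Bk$ we have $W\le r_*$. Outside $\Bk$, the identity $\sigma-L_Gr_*=L_fr_*$ gives, for every input,
\[
\dot W=L_f\Big(-\|x\|+r_*u_n+\frac{\ip{w}{Bu}}{\sigma_1}\Big)\le L_f\big(-\|x\|+r_*+\|w\|\big)\le0.
\]
Hence $W(y)\le r_*$. It follows that $0\le y_n\le r_*$ and $\|w(y)\|\le\sqrt{2K}\,r_*$. Finally, $\|y\|\le y_n+r_*+\|w(y)\|$.
\end{proof}

\subsection{Conditions for Equality}

\begin{theorem}\label{thm:eq}
The equality $R^\cV(T)=R^\cG(T)$ holds for all $T\ge0$ if and only if $K=1$ and either $a=0$ or $L_f=0$.
\end{theorem}

\begin{proof}
Take $B$ diagonal. Suppose first that $K=1$, and consider the consistent pair
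\[
\hat f(x)=a-L_fx,\qquad\hat G(x)=(\sigma-L_G\|x\|)_+I.
\]
If $L_f=0$, its velocity sets are exactly $\cV^\cG_x$, and equality follows. If $a=0$, its trajectories satisfy $\frac d{dt}\|x\|\le(\sigma-L\|x\|)_+$. Hence $R^\cG(T)\subseteq\BB(0;r_*(1-e^{-LT}))$, and radial trajectories of \eqref{inc} reach every point of this ball.

We turn to necessity. If $a=0$ and $K>1$, equality fails by Theorem~\ref{thm:tube}(ii). Let $a\ne0$ and $T_a=r_*/\|a\|$. The equations
\[
\gamma_0(t)=ta,\qquad\dot\rho_0=\sigma-L\|a\|t-L\rho_0,\qquad\rho_0(0)=0
\]
define a tube with $\rho_0>0$ on $(0,T_a]$. Thus $R^\cG(T_a)\not\subseteq\Bk$, and equality fails if $L_f>0$.

The remaining case is $a\ne0$, $L_f=0$, $K>1$. Moving in the direction of $a$ with speed $\|a\|+(\sigma-L\|x\|)_+$ shows that $R^\cV(T_a)\not\subseteq\Bk$. We can therefore choose $q\in\Sp$ with $q_1\ne0$ such that the maximum of $\ip q\cdot$ over $R^\cV(T_a)$ exceeds $r_*$. By reflection, assume $q_1>0$. A maximizing trajectory $x$ stays in $\Bk$ until some $t_1\in(0,T_a)$ and has velocity $a$ afterward.

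For small $\varepsilon>0$, take the tube $(\gamma,\rho)=(1-\varepsilon)(x,0)+\varepsilon(\gamma_0,\rho_0)$ on $[0,t_1]$. Then
\[
\gamma(t_1)\in\Bk,\qquad\gamma(t_1)=x(t_1)+O(\varepsilon),\qquad\rho(t_1)=\varepsilon\rho_0(t_1).
\]
Concavity of the square root gives $h(p)\ge\sigma+(\sigma_1-\sigma)p_1^2$ on $\Sp$, and so
\[
\delta(a+ce_1)\ge\sigma-\frac{c^2}{4(\sigma_1-\sigma)}.
\]
Continue for a time $\tau=\varepsilon^{3/5}$ with $\dot\gamma=a+\varepsilon^{3/10}e_1$. The differential inequality in \eqref{tube} then allows $\dot\rho=-C\varepsilon^{3/5}$, with $C$ independent of $\varepsilon$. The radius decreases by $C\varepsilon^{6/5}$, so it stays positive for small $\varepsilon$.

Thus $\gamma(t_1+\tau)\in R^\cG(t_1+\tau)$. Since $L_f=0$, the zero input gives every consistent system the velocity $a$. Applying it until time $T_a$ yields a point $y\in R^\cG(T_a)$ with
\[
\ip q{y-x(T_a)}=q_1\varepsilon^{9/10}+O(\varepsilon)>0.
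\]
By the choice of $x$, this point is not in $R^\cV(T_a)$.
\end{proof}

\begin{remark}
The paper \cite{SO} assumes $L_f>0$ and considers reachability by time $T$ instead of at time $T$. For $L_f>0$, the proof above either identifies both sets with an increasing family of balls or finds a point of the GRS outside $\Bk$. The same criterion therefore holds under that convention.
\end{remark}

\subsection{The GRS at Small Times}

In this subsection $n\ge2$. For $q\in\Sp$, let $v=v(q)=a+BU(q)$ be the point of $a+B\cU$ with outer normal $q$, and let $\nu=\|v\|$. We have $\nu=0$ for at most one $q$, and only if $\|B^{-1}a\|=1$. For $\nu>0$, define
\[
\xi_0=\frac v\nu,\qquad p'=L\Pi_q\xi_0,\qquad u'=\frac{\Pi_{U(q)}B^\top p'}{h(q)},\qquad
\xi'=\Pi_{\xi_0}\Big(\frac{Bu'}\nu-Lq\Big),
\]
and put $\alpha=\|p'\|$, $\beta=\|u'\|$, $\kappa=\|\xi'\|$. These numbers will be the turning rates of the normal, the input and the velocity along an optimal path. Finally, set
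\begin{equation}\label{gamma}
\begin{split}
\Phi(\omega,\kappa)&=\frac{(2\omega-\kappa)_+^2-(\omega-2\kappa)_+^2}{288},\\
\Gamma(q)&=\nu\big(L_f\Phi(\alpha,\kappa)+L_G\Phi(|\alpha-\beta|,\kappa)\big).
\end{split}
\end{equation}
Thus $\Phi=0$ for $\omega\le\kappa/2$, $\Phi=(2\omega-\kappa)^2/288$ for $\kappa/2\le\omega\le2\kappa$, and $\Phi=(\omega^2-\kappa^2)/96$ for $\omega\ge2\kappa$. We will show that the GRS extends beyond $R^\cV(T)$ by $\Gamma(q)T^4+O(T^5)$ in the normal direction $q$.

Fix $\eta>0$ and $q$ with $\nu\ge\eta$. Below, $T$ is sufficiently small. The bound on $T$, the constants $C$, and the constants in $O(\cdot)$ depend only on $a,B,L_f,L_G,\eta$. We begin with the path suggested by the maximum principle for \eqref{inc}.

\begin{lemma}\label{lem:ext}
There are $C^1$ functions $x:[0,T]\to\RR^n$, $p:[0,T]\to\Sp$ and $\mu=1+O(T)$ such that, with $r=\|x\|$, $\xi=x/r$ (extended continuously to $t=0$) and $u=U(p)$,
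\begin{equation}\label{ext}
\dot x=a+Bu-Lrp,\quad x(0)=0,\qquad \tfrac d{dt}(\mu p)=L\mu\xi,\quad\mu(T)p(T)=q.
\end{equation}
Up to errors $O(T)$, the functions $\dot x,\dot r,\xi,\dot p,\dot u,\dot\xi$ equal $v,\nu,\xi_0,p',u',\xi'/2$, respectively. Moreover,
\begin{equation}\label{arc}
\|\dot x\|-\dot r=\nu\kappa^2t^2/8+O(T^3).
\end{equation}
\end{lemma}

\begin{proof}
Write $x=tw$ and $\zeta=\mu p$, where $\mu=\|\zeta\|$. Then \eqref{ext} becomes
\[
\zeta(t)=q-L\int_t^T\|\zeta\|\frac{w}{\|w\|}\,ds,\qquad
w(t)=\int_0^1\big(a+BU(p)-Ls\|w\|p\big)\big|_{s=\theta t}\,d\theta.
\]
Consider continuous pairs with $\|w-v\|_\infty\le\eta/2$ and $\|\zeta-q\|_\infty\le1/2$. Update $\zeta$ by the first formula, and then update $w$ by the second, using the new $\zeta$. The result is within $O(T)$ of $(v,q)$, and the update has Lipschitz constant $O(T)$. It therefore has a fixed point.

This gives the estimates for $\dot x$, $\xi$ and $\dot r=\ip\xi{\dot x}$. Those for $\dot p$ and $\dot u$ follow from $\dot p=L\Pi_p\xi$ and $\dot u=\Pi_uB^\top\dot p/h(p)$. Differentiating \eqref{ext} gives $\ddot x=Bu'-L\nu q+O(T)$. Since $\dot w(t)=\int_0^1\theta\ddot x(\theta t)\,d\theta$, we get $\dot\xi=\Pi_\xi\dot w/\|w\|=\xi'/2+O(T)$. Finally, \eqref{arc} follows from $\|\dot x\|^2=\dot r^2+r^2\|\dot\xi\|^2$.
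\end{proof}

Let $\cF$ be the set of $1$-Lipschitz maps $F:\RR^n\to\RR^{n\times n}$ with $F(0)=0$. To treat the drift and the input matrix together, put
\[
(L_1,u_1(t),\beta_1)=(L_f,u(0),0),\qquad(L_2,u_2(t),\beta_2)=(L_G,u(t),\beta).
\]
The consistent pairs are exactly those of the form
\begin{equation}\label{rep}
\hat f=a-L_1F_1u_1,\qquad\hat G=B-L_2F_2,\qquad F_1,F_2\in\cF.
\end{equation}
The amount by which $F_j$ falls short of the pointwise worst case along $x$ is
\[
D_j(t)=r(t)-p(t)^\top F_j(x(t))u_j(t)\ge0.
\]
We will repeatedly use the following inequality. If $\|A\|\le r$ and $p,u,\tilde p,\tilde u\in\Sp$, then
\begin{equation}\label{psd}
\Big|\sqrt{r-p^\top Au}-\sqrt{r-\tilde p^\top A\tilde u}\Big|\le\sqrt r\,\big(\|p-\tilde p\|+\|u-\tilde u\|\big).
\end{equation}
Indeed, the quadratic form $\frac r2(\|p\|^2+\|u\|^2)-p^\top Au$ lies between $0$ and $\frac r2(\|p\|+\|u\|)^2$. Its square root is thus a seminorm, and \eqref{psd} follows from the triangle inequality.

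\begin{lemma}\label{lem:depth}
For every pair \eqref{rep}, we have $d(x,\dot x)\ge(1-CT)(L_1D_1+L_2D_2)$ on $[0,T]$. In particular, $x$ is a trajectory of \eqref{inc}.
\end{lemma}

\begin{proof}
Let $k\in\Sp$, $E_1=r-k^\top F_1(x)u_1$ and $E_2=r-k^\top F_2(x)U(k)$. Using \eqref{ext} and $\|\hat G^\top k\|\ge k^\top\hat GU(k)$, we get
\[
\ip k{\hat f(x)-\dot x}+\|\hat G(x)^\top k\|\ge
\frac{h(k)}2\|U(k)-U(p)\|^2-\frac{Lr}2\|k-p\|^2+L_1E_1+L_2E_2.
\]
The map $U$ is a diffeomorphism of $\Sp$, and $r=O(T)$. The first two terms on the right therefore sum to at least $c_0\|k-p\|^2$, for a constant $c_0>0$. By \eqref{psd}, $\sqrt{D_j}\le\sqrt{E_j}+C\sqrt T\|k-p\|$. The Cauchy--Schwarz inequality then gives
\[
D_j\le(1+CT)\big(E_j+c_0\|k-p\|^2/L\big).
\]
Multiply by $L_j$, sum over $j$, and minimize over $k$.
\end{proof}

The next lemma finds the smallest total shortfall that a Lipschitz function can have.

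\begin{lemma}\label{lem:var}
Let $j\in\{1,2\}$ and $\omega=|\alpha-\beta_j|$.
\begin{enumerate}[(i)]
\item Every $F_j\in\cF$ satisfies $\int_0^TD_j\,dt\ge\nu\Phi(\omega,\kappa)T^4-CT^5$.
\item Some $F_j\in\cF$ satisfies $\int_0^TD_j\,dt\le\nu\Phi(\omega,\kappa)T^4+CT^5$, $D_j=O(T^3)$, and
\begin{equation}\label{sat}
p(t)^\top\Big(\frac d{ds}F_j(x(s))\Big)u_j(t)\ge\|\dot x(s)\|-CT^2\quad\text{for all }s,t\in[0,T].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce to the plane. By Lemma~\ref{lem:ext}, there are real-linear isometries $P,Q:\CC\to\RR^n$ with
\[
p(t)=Pe^{i\alpha t}+O(T^2),\qquad u_j(t)=Qe^{i\beta_jt}+O(T^2).
\]
Here $P1=p(0)$, and $Pi$ is a unit vector orthogonal to $p(0)$ with $\dot p(0)=\|\dot p(0)\|Pi$. The map $Q$ is chosen in the same way. Let $\tilde D$ be $D_j$ with $p$ and $u_j$ replaced by these circular motions. By \eqref{psd}, $\sqrt{D_j}$ and $\sqrt{\tilde D}$ differ by $O(T^{5/2})$ pointwise, and hence by $O(T^3)$ in $L^2(0,T)$. Since $\sqrt{\nu\Phi T^4}=O(T^2)$, it suffices to prove the bounds on $D_j$ and its integral for $\tilde D$.

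The real-linear map $P^\top F_j(x(t))Q$ of $\CC$ has the form $\zeta\mapsto z_-(t)\zeta+z_+(t)\bar\zeta$. Such a map has norm $|z_-|+|z_+|$. Hence $z_\pm$ are Lipschitz, vanish at $0$, and satisfy
\begin{equation}\label{zpm}
|z_-|+|z_+|\le r,\qquad|\dot z_-|+|\dot z_+|\le\|\dot x\|.
\end{equation}
After conjugating $z_-$ if $\alpha<\beta_j$, we have
\[
\tilde D=r-\sum_\pm\mathrm{Re}\big(\bar z_\pm e^{i\omega_\pm t}\big),\qquad\omega_-=\omega\le\omega_+=\alpha+\beta_j.
\]

(i) If $2\omega\le\kappa$, the claim follows from $\tilde D\ge0$. Otherwise let $\lambda=\min\{1,(2\omega-\kappa)/(3\kappa)\}$, with $\lambda=1$ if $\kappa=0$. Define
\[
\chi(t)=\kappa\big(T-\tfrac32t\big),\qquad m(t)=1-(1-\lambda)e^{i\lambda\chi(t)},\qquad
J_\pm(t)=\int_t^Tm(s)e^{i\omega_\pm s}\,ds.
\]
Split $e^{i\omega_\pm t}=(1-m)e^{i\omega_\pm t}-\dot J_\pm$, and integrate the second part by parts. Using $|1-m|=1-\lambda$, \eqref{zpm}, and $\int_0^Tr\,dt=\int_0^T(T-t)\dot r\,dt$, we obtain
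\begin{equation}\label{dual}
\int_0^T\tilde D\,dt\ge\int_0^T\Big(\lambda(T-t)\dot r-\|\dot x\|\max_\pm|J_\pm|\Big)dt.
\end{equation}
Uniformly in $\lambda\in(0,1]$,
\[
m/\lambda=1-i(1-\lambda)\chi+\tfrac12\lambda(1-\lambda)\chi^2+O(T^3)
=\big(1+\tfrac12(1-\lambda)\chi^2\big)e^{-i(1-\lambda)\chi}+O(T^3).
\]
Up to this error, the integrand of $J_\pm$ has an affine phase with slope $\Omega_\pm=\omega_\pm+\frac32(1-\lambda)\kappa$. Expanding the phase about the midpoint of $[t,T]$ gives
\[
\frac{|J_\pm(t)|}\lambda=T-t+\frac{1-\lambda}2\int_t^T\chi^2\,ds-\frac{\Omega_\pm^2(T-t)^3}{24}+O(T^4).
\]
We have $\Omega_+\ge\Omega_-\ge0$, so the expression with $\Omega_-$ bounds the maximum in \eqref{dual}. Insert it together with \eqref{arc}, and use $\int_0^Tt\chi^2\,dt=\kappa^2T^4/16$. The result is
\[
\int_0^T\tilde D\,dt\ge\frac{\nu\lambda T^4}{96}\big(\Omega_-^2-\kappa^2-3(1-\lambda)\kappa^2\big)-CT^5.
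\]
If $\omega\ge2\kappa$, then $\lambda=1$ and the main term is $\nu(\omega^2-\kappa^2)T^4/96$. Otherwise $\Omega_-=2\kappa$, and the main term is $\nu\lambda^2\kappa^2T^4/32=\nu(2\omega-\kappa)^2T^4/288$. In both cases it equals $\nu\Phi T^4$.

(ii) Let $c=2\omega$ if $\omega\le\kappa/2$, let $c=\kappa$ if $\kappa/2\le\omega\le2\kappa$, and let $c=\omega/2$ if $\omega\ge2\kappa$. Put
\[
b=\frac{\nu(c^2-\kappa^2)_+}{24},\qquad
z(t)=(r(t)-bt^3)\exp\Big(i\frac{ct}2+i\frac{2T}3\Big(\omega-\frac c2\Big)\Big).
\]
Then
\begin{equation}\label{cost}
r-\mathrm{Re}(\bar ze^{i\omega t})=bt^3+\frac{\nu t}2\Big(\omega-\frac c2\Big)^2\Big(t-\frac{2T}3\Big)^2+O(T^4).
\end{equation}
This is $O(T^3)$. In each of the three cases its integral is
\[
\nu T^4\Big(\frac{(c^2-\kappa^2)_+}{96}+\frac{(\omega-c/2)^2}{72}\Big)+O(T^5)=\nu\Phi(\omega,\kappa)T^4+O(T^5).
\]

It remains to realize $z$ by a Lipschitz function of the state. For $s<t$, the law of cosines and Lemma~\ref{lem:ext} give
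\begin{align*}
\|x(t)-x(s)\|^2&=(r(t)-r(s))^2+(t-s)^2\big(\tfrac14\nu^2\kappa^2st+O(T^3)\big),\\
|z(t)-z(s)|^2&\le(r(t)-r(s))^2+(t-s)^2\big(\tfrac14\nu^2c^2st-2\nu b(s^2+st+t^2)+O(T^3)\big).
\end{align*}
Now $s^2+st+t^2\ge3st$, $6\nu b\ge\frac14\nu^2(c^2-\kappa^2)$, and $\|x(t)-x(s)\|\ge\eta(t-s)/2$. Hence $x(t)\mapsto(1-CT^3)z(t)$ is well defined and $1$-Lipschitz for a suitable $C$.

Kirszbraun's theorem \cite{Kir} states that a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Let $Z:\RR^n\to\CC$ be such an extension. Define $F_j(y)=PZ(y)Q^\top$, where $Z(y)$ acts by multiplication and is conjugated if $\alpha<\beta_j$. Then $F_j\in\cF$, and $\tilde D$ differs from \eqref{cost} by $O(T^4)$.

Finally, $\dot z(s)$ has argument $O(T)$ and, by \eqref{arc}, modulus at least $\|\dot x(s)\|-CT^2$. The matrix $A=\frac d{ds}F_j(x(s))$ thus satisfies $\|A\|\ge\|\dot x(s)\|-CT^2$ and $\|A\|-p(0)^\top Au_j(0)=O(T^2)$. Applying \eqref{psd} with $\|A\|$ in place of $r$ gives \eqref{sat}.
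\end{proof}

The functions in Lemma~\ref{lem:var}(ii) were designed along one path and need not be smooth. We must check that no other path gains appreciably against them.

\begin{lemma}\label{lem:upper}
Let $(\hat f,\hat G)$ be given by \eqref{rep}, with $F_1,F_2$ from Lemma~\ref{lem:var}(ii). Every trajectory $y$ of this system from $0$ satisfies
$\ip q{y(T)-x(T)}\le\Gamma(q)T^4+CT^5$.
\end{lemma}

\begin{proof}
Let $\hat u$ be the input, and put
\[
\Delta=y-x,\qquad S=\max_{[0,T]}\|\Delta\|,\qquad\varepsilon=\Big(\int_0^T(1-\ip u{\hat u})\,dt\Big)^{1/2}.
\]
Then $\int_0^T\|\hat u-u\|^2dt\le2\varepsilon^2$. Since $\|F_j(x)\|\le r$, both $\|F_j(x)u_j-rp\|^2$ and $\|F_j(x)^\top p-ru_j\|^2$ are at most $2rD_j=O(T^4)$. In particular, $\hat f(x)+\hat G(x)u=\dot x+O(T^2)$. Gronwall's inequality yields
\begin{equation}\label{S}
S\le C(\sqrt T\varepsilon+T^3).
\end{equation}
Let $g_j=\ip\xi y-p^\top F_j(y)u_j$. Differentiating $\mu\ip p\Delta$ and using \eqref{ext}, we find
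\begin{equation}\label{id}
\ip q{\Delta(T)}=\int_0^T\mu\Big(\sum_jL_jg_j-h(p)(1-\ip u{\hat u})-L_G\,p^\top F_2(y)(\hat u-u)\Big)dt.
\end{equation}
The second term contributes at most $-\sigma\varepsilon^2/2$. Since $F_2(y)^\top p=ru+O(T^2+S)$, the third contributes at most $C(T\varepsilon^2+T^{5/2}\varepsilon)$.

To bound $g_j$, let $\tau=MT^2<T$, where $M\ge1$ will be fixed later. The constants below do not depend on $M$. For $t>T-\tau$, we use the Lipschitz bound $g_j\le D_j+2S$. For $t\le T-\tau$, let $\ell=x(t+\tau)-x(t)$. Comparing $y(t)$ with $x(t+\tau)$ and integrating \eqref{sat} gives
\begin{align*}
p^\top F_j(y)u_j&\ge p^\top F_j(x(t+\tau))u_j-\|\ell-\Delta\|\\
&\ge r-D_j+\|\ell\|-CT^2\tau-\|\ell-\Delta\|\\
&\ge r-D_j-CT^2\tau+\frac{\ip\ell\Delta}{\|\ell\|}-\frac{\|\Delta\|^2}{2\|\ell\|},
\end{align*}
where functions without an argument are evaluated at $t$. We have $\ip\xi y=r+\ip\xi\Delta$, $\ell/\|\ell\|=\xi+O(T)$ and $\|\ell\|\ge\eta\tau/2$. Therefore
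\[
g_j\le D_j+C\big(T^2\tau+TS+S^2/\tau\big).
\]
Integrating over both ranges of $t$ and using \eqref{S} and $D_j=O(T^3)$, we obtain
\[
\int_0^T\mu g_j\,dt\le\int_0^TD_j\,dt+CM(T^5+T^{5/2}\varepsilon)+C\varepsilon^2/M.
\]
By Lemma~\ref{lem:var}(ii), \eqref{id} is thus at most
\[
\Gamma(q)T^4+CM(T^5+T^{5/2}\varepsilon)-\big(\sigma/2-CT-C/M\big)\varepsilon^2.
\]
Fix $M$ large, and then take $T$ small, so that the last bracket is at least $\sigma/4$. Maximizing over $\varepsilon$ proves the claim.
\end{proof}

We can now combine the lemmas.

\begin{theorem}\label{thm:four}
Let $n\ge2$ and $\eta>0$. There are $C,T_0>0$, depending only on $a,B,L_f,L_G,\eta$, such that the following holds for $0<T\le T_0$. Write $y\notin R^\cV(T)$ as $y=\bar y+sq$, where $\bar y$ is the nearest point of $R^\cV(T)$, $s>0$ and $q\in\Sp$. If $\|v(q)\|\ge\eta$, then
\[
s\le\Gamma(q)T^4-CT^5\ \Longrightarrow\ y\in R^\cG(T)\ \Longrightarrow\ s\le\Gamma(q)T^4+CT^5.
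\]
In particular, if $\|B^{-1}a\|\ne1$, the Hausdorff distance between $R^\cV(T)$ and $R^\cG(T)$ is
\[
T^4\max_{q\in\Sp}\Gamma(q)+O(T^5).
\]
\end{theorem}

\begin{proof}
Take $T_0\le r_*/(\|a\|+\sigma_1)$, so that $R^\cV(T)$ is nonempty, compact and convex. Then $\bar y$ maximizes $\ip q\cdot$ over it. Let $x$ be the path of Lemma~\ref{lem:ext} for this $q$. We first show that $\bar y=x(T)$.

Let $\bar x$ be a trajectory of \eqref{inc} ending at $\bar y$. By \eqref{gvs}, $\dot{\bar x}+L\|\bar x\|p=a+B\hat u$ for an input $\hat u$ with values in $\cU$. Differentiating $\mu\ip p{\bar x-x}$ gives
\[
\ip q{\bar y-x(T)}=-\int_0^T\mu\Big(L\big(\|\bar x\|-\ip\xi{\bar x}\big)+h(p)\big(1-\ip u{\hat u}\big)\Big)dt.
\]
The left side is nonnegative, since $x(T)\in R^\cV(T)$ by Lemma~\ref{lem:depth}. Both terms in the integrand are nonnegative, so $\hat u=u$ almost everywhere. Thus $\bar x$ and $x$ solve the same Lipschitz equation, and $\bar y=x(T)$.

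For any consistent pair, let $\rho(t)=\int_0^te^{-L(t-\tau)}d(x(\tau),\dot x(\tau))\,d\tau$. Lemmas~\ref{lem:depth} and~\ref{lem:var}(i) give $\rho\ge0$ and $\rho(T)\ge\Gamma(q)T^4-CT^5$. By Lemma~\ref{lem:tube}, the system reaches all of $\BB(\bar y;\rho(T))$. This proves the first implication. The second is Lemma~\ref{lem:upper}, because $s=\ip q{y-x(T)}$.

If $\|B^{-1}a\|\ne1$, take $\eta=\min_\Sp\|v\|>0$. Then $\Gamma$ is continuous on $\Sp$. Every $q\in\Sp$ is an outer normal at some point of $R^\cV(T)$, so the two implications give the stated distance.
\end{proof}

When the drift is uncertain, the failure of equality in Theorem~\ref{thm:eq} begins immediately.

\begin{corollary}\label{cor}
Let $n\ge2$ and $L_f>0$. Unless $a=0$ and $K=1$, there is $c>0$ such that, for all sufficiently small $T>0$, the GRS contains a point at distance at least $cT^4$ from $R^\cV(T)$.
\end{corollary}

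\begin{proof}
The function $H(q)=\ip aq+h(q)$ is not constant on $\Sp$. Its gradient on the sphere is $g=\Pi_qv$, and $\|g\|^2=\nu^2-H^2$. Choose $q$ maximizing $\|g\|$. Then $g\ne0$, so $\nu>|H|$.

The derivative of $v$ is the Hessian $\nabla^2h(q)$, which is symmetric and annihilates $q$. Stationarity of $\nu^2-H^2$ therefore gives $\nabla^2h(q)g=Hg$. Since $p'=Lg/\nu$, it follows that $\alpha>0$ and $Bu'=\nabla^2h(q)p'=Hp'$. Also, $L\|\Pi_{\xi_0}q\|=L\|\Pi_q\xi_0\|=\alpha$. Hence
\[
\kappa\le\alpha\big(|H|/\nu+1\big)<2\alpha.
\]
Thus $\Gamma(q)>0$, and Theorem~\ref{thm:four} applies with $\eta=\nu$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Autoregulation}

The scalar example of \cite{Orn} has $a=0$, $B=1/2$, $L_f=0.1$ and $L_G=0.7$. The equality of $R^\cV(T)$ and $R^\cG(T)$ observed there is an instance of Theorem~\ref{thm:eq}, since $K=1$ in dimension one. The same theorem shows that any nonzero value of $a$ destroys the equality at some time.

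\subsection{Unequal Actuators}

Take the planar data used to illustrate the main theorem of \cite{Orn}: $a=0$, $B=\mathrm{diag}(3,1)$, $L_f=0.1$ and $L_G=0.3$. At $\|x\|=1$, the speed certified in the direction $e_1$ is $0.6$ by \cite[Theorem 1]{Orn} and $1.125$ by \cite[Theorem 2]{SO}. Here $\delta(ce_1)=\sqrt{1-c^2/8}$ for $|c|\le8/3$. By Theorem~\ref{thm:gvs}, the exact guaranteed speed is $\sqrt{6.72}\approx2.59$.

No method based on guaranteed velocities can certify a state beyond distance $r_*=2.5$. In the proof of Theorem~\ref{thm:tube} we have $s_*\approx0.653$, so tubes certify states at distance $3r_*s_*\approx4.9$.

For $q=(1,\sqrt3)/2$, we find $\nu=\sqrt7$, $\alpha=\beta=2L/\sqrt7$ and $\kappa=10\alpha/7$. Thus
\[
\Gamma(q)=\frac{2\sqrt7}{3087}L_fL^2\approx2.7\cdot10^{-5}.
\]
In this example the inclusion \eqref{inc} is accurate to fourth order at small times, although it is not exact. Over long horizons it misses at least about half of the guaranteed range.

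\section{Conclusions and Future Work}\label{sec:conc}

Under Assumption~\ref{ass}, we have computed the guaranteed velocity set and characterized the data for which it generates the GRS at all times. We have also measured what it misses in two regimes: small times under the hypotheses of Theorem~\ref{thm:four}, and the eventual range for zero initial drift.

We do not have an exact description of the GRS at intermediate times for general data, and Theorem~\ref{thm:four} does not cover the direction with $v(q)=0$. A further question concerns control synthesis. As the definition of the GRS permits, the input in Lemma~\ref{lem:tube} depends on the dynamics along the entire path. It remains to determine which states outside $R^\cV(T)$ can be reached by a controller that learns the dynamics only as it moves.

\end{document}
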